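# The Minimax Regret of Dynamic Pricing for Every Inventory Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a perishable product for $T$ periods while an adversarial inventory censors demand. Xu, Wang, Chen and Wang proved $\tilde O(\sqrt T)$ regret for linear demand, the same rate as without censoring, and left nonlinear demand open. We treat demand curves with $m\ge2$ bounded derivatives, strongly concave revenue and unknown additive noise. Without censoring the minimax regret is still $\tilde\Theta(\sqrt T)$. We prove that adversarial inventory raises it to $\tilde\Theta(T^{(2m-1)/(4m-3)})$. More generally, we give an explicit index that determines the optimal regret of each individual inventory sequence up to logarithmic factors. One algorithm attains it on all sequences without seeing them in advance. Fluctuating supply can also help. When the optimal price responds to inventory, i.i.d. uniform inventories give regret $\tilde\Theta(T^{3/(2m+1)})$, and the best sequences give $\tilde\Theta(T^{1/m})$.

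## 1 Introduction

Many sellers do not choose how much they have to sell. Xu et al. [18] modeled this by letting an adversary set a perishable inventory in each period. They concluded from the linear case that the resulting censoring adds essentially nothing to the minimax regret. Zhang, Wang and Luo [19] then solved the model for arbitrary monotone demand. Their rate $T^{2/3}$ is again the uncensored one.

Between these two classes lies a standard model of revenue management: a smooth demand curve of unknown shape with concave revenue. Here the inventory sequence does change the rate. Two scenarios adapted from [18] suggest why.

**Example 1 (Several venue sizes).** A touring company uses halls of $K$ capacities, each with its own optimal price. Finding one of these prices requires the slope of demand there, and repeating that price never reveals the slope. The company may have to pay for $K$ separate experiments.

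**Example 2 (Daily harvest).** A fruit shop receives a different quantity each day. Its optimal prices fill an interval, so ordinary selling reveals the slope for free.

Supply variation thus creates learning problems and also supplies data for solving them. We determine the net effect for every sequence.

### 1.1 Problem Overview

> For $t=1,\dots,T$:
> 1. An inventory $\gamma_t$ is revealed. It may depend on the past.
> 2. The seller posts $p_t\in[0,1]$.
> 3. A hidden demand $d_t=f(p_t)+N_t$ arises.
> 4. The seller observes $D_t=\min\{\gamma_t,d_t\}$ and earns $p_tD_t$. Leftover stock perishes.

Both $f$ and the law of $N_t$ are unknown. The benchmark posts the best price $p_t^*$ for each $\gamma_t$.

### 1.2 Summary of Contributions

We define an index $\Psi(z)$ of a real sequence $z$, computable from $m\times m$ moment matrices. Our algorithm has regret $\tilde O(\Psi(p^*))$ on every market and inventory sequence (Theorem 1). Near any market with smooth noise in the interior of the class, every policy suffers $\Omega(\Psi(p^*))$ (Theorem 2). When the optimal price responds to inventory, the minimax regret of the sequence $\gamma$ is therefore $\tilde\Theta(\Psi(\gamma))$ (Theorem 3). Some values follow.

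| Inventory sequence | Minimax regret, up to logarithms | For $m=3$ |
|---|---|---|
| Worst case | $T^{(2m-1)/(4m-3)}$ | $T^{5/9}$ |
| Constant | $T^{1/2}$ | $T^{1/2}$ |
| I.i.d. uniform on a fixed interval | $T^{3/(2m+1)}$ | $T^{3/7}$ |
| Best case | $T^{1/m}$ | $T^{1/3}$ |

The lower bound holds even for a seller who knows the noise law, knows all future inventories and observes lost sales. These three advantages together are worth only logarithmic factors.

The proof faces three obstacles.

1. Slopes must be estimated from censored data at arbitrarily irregular prices, possibly with no price that avoids stockouts.
2. The seller must decide online where to pay for experiments and where to wait for free information.
3. The seller can evaluate $\Psi$ only on posted prices. Pricing errors can therefore trigger experiments, which are further pricing errors.

**Novelty.** To our knowledge, this is the first proof that adversarial inventory changes a minimax exponent in this model, and the first characterization of the regret sequence by sequence.

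### 1.3 Paper Structure

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and Section 5 the theorems. Sections 6 and 7 discuss limitations and conclude. The Appendix contains the remaining proofs.

## 2 Related Works

**Data-driven dynamic pricing.** The rate $\sqrt T$ is optimal for parametric demand [4] and for revenue with a nondegenerate peak [13]. Concavity alone suffices to attain it up to logarithms [2]. Smooth multimodal revenue has the rate $T^{(m+1)/(2m+1)}$ [17]. Our lower bound builds on the uninformative prices of [4].

**Pricing with inventory concerns.** The closest works are [18] and [19]. From [18] we take the model and the idea of searching for a zero of the estimated revenue derivative. The lower bounds in both papers come from problems without censoring. When the seller controls inventory, Chen, Wang and Zhou [6] obtain $\tilde O(\sqrt T)$ regret for concave nonparametric rewards. Han et al. [11] add contexts, using a low quantile that stays visible under censoring. Our estimator uses the same principle, which goes back to Powell [15].

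**Contexts and free exploration.** Chen and Gallego [7] obtain $T^{3/5}$ for nonparametric pricing with one covariate, which equals our worst-case rate at $m=2$. Akhavan et al. [3] treat convex bandits with Hölder contexts. In those models the reward may be perturbed freely from one context to another, whereas here one curve serves all inventories. In parametric pricing, covariates [16] and dispersed historical prices [5] are known to reduce regret. Our best-case rate is $T$ times the zeroth-order optimization error of Polyak and Tsybakov [14].

## 3 Problem Setup

### 3.1 Definitions

**Definition 1 (Revenue and regret).** A *market* is a pair $(f,F)$, where $F$ is the CDF of $N_t$. Let $G(u)=\int_{-\infty}^uF=\mathbb E(u-N_t)^+$. With $u=\gamma_t-f(p)$, the expected revenue and its derivative are
$$r_t(p)=p\,(\gamma_t-G(u)),\qquad r_t'(p)=\gamma_t-G(u)+pf'(p)F(u).\tag{1}$$
Let $p_t^*=p^*(\gamma_t)$ maximize $r_t$ on $[0,1]$, and set $\mathrm{Regret}=\sum_t\,(r_t(p_t^*)-r_t(p_t))$.

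A *dyadic interval* is $I=(k\rho,(k+1)\rho]$ with $k\in\mathbb Z$ and $\rho\in\{1,\frac12,\frac14,\dots\}$. Write $aI$ for its concentric dilation by $a$, and $I^+=(2m+1)I$. Let $\mathcal P$ be the real polynomials of degree less than $m$, and $\|P\|_I^2=|I|^{-1}\int_IP^2$.

**Definition 2 (Rent-or-buy index).** For a finite sequence $z$ and a dyadic interval $I$ of length $\rho$, let
$$M_z(I)=\max_{n}\ \max_{0\ne P\in\mathcal P}\ \frac{\sum_{t\le n,\ z_t\in I}P'(z_t)^2}{\rho^{-2m}\|P\|_I^2+\sum_{t\le n,\ z_t\in3I}P(z_t)^2},\tag{2}$$
$$\Lambda_z(I)=\min\{M_z(I),\ \rho^{2-2m}\},\qquad \Psi(z)=\sup_\rho\sum_{|I|=\rho}\Lambda_z(I).$$

To interpret (2), scale the denominator to one. Then $P$ is a possible error in the demand curve near $I$. It has size $O(\rho^m)$, as smoothness allows, and the prices $z_1,\dots,z_n$ would not expose it. The numerator measures the revenue lost through its slope, so $M_z(I)$ is the *rent* paid for ignorance. The seller can instead *buy* the information with about $\rho^{-2m}$ experiments costing $\rho^2$ each.

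### 3.2 Assumptions

The seller knows an integer $m\ge2$ and constants $B,L\ge1$ and $\mu,d_{\min}\in(0,1]$. Write $\|f\|_{C^m}=\max_{j\le m}\sup|f^{(j)}|$.

**Assumption 1 (Demand).** $\|f\|_{C^m}\le B$ and $(pf(p))''\le-\mu$ on $[0,1]$.

**Assumption 2 (Noise).** Each $N_t$ has CDF $F$ and is independent of the past and of $(\gamma_t,p_t)$. The function $F$ is $L$-Lipschitz, and $f(p)+N_t\in[d_{\min},B]$ for all $p$.

**Assumption 3 (Inventory).** Inventories lie in an interval $\Gamma\subset[d_{\min},B]$. For each inventory in $\Gamma$ the price cap does not bind, meaning $r_t'(1)\le0$.

After rescaling prices, the linear markets of [18] satisfy these assumptions for suitable constants. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve constants that never depend on $T$, on $\delta$ or on the inventory sequence.

## 4 Algorithm Design

Fix $\delta\in(0,\frac12)$ and put
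$$\iota=\log(T/\delta),\quad q=d_{\min}/B,\quad\kappa=q/(8LB),\quad G_0=q^2/(8L),\quad A=3B.$$
We may assume $T\ge\max\{m,1/\kappa\}$. The integer $1/\eta$ and the constants $C_1,C_2,C_3$ are chosen large, in this order, as functions of the known constants.

Moving a constant from $N_t$ to $f$ changes nothing observable. For the algorithm and its analysis we normalize so that $G(0)=G_0$. Then $f(p)$ lies below the inventory at all nearly optimal prices (Lemma 1).

### 4.1 Algorithm Design Overview

> **Algorithm 1: Rent-or-Buy Pricing**
>
> **STAGE 1.** Split $[0,B]$ into inventory bins of width $\eta$. Use the first visits to each bin to post each of $\eta,2\eta,\dots,1$ exactly $\lceil C_1\iota\rceil$ times. Let $\bar p$ be the price with the highest average revenue in that bin.
>
> **STAGE 2.** On each later visit $t$ to a bin:
> 1. Compute $\hat f_t$ and $\hat r_t'$ as in Sections 4.2 and 4.3, pooling all bins.
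> 2. List the points of $T^{-1}\mathbb Z\cap[0,1]$ within $\kappa+1/T$ of $\bar p$. Label the smallest $+$, the largest $-$, and the others by the sign of $\hat r_t'$, with zero counted as $+$. Choose adjacent points $p_t^{(1)}<p_t^{(2)}$ labeled $+$ and $-$, respectively.
> 3. If some interval that is *due* but not *bought* contains $p_t^{(1)}$ or $p_t^{(2)}$, take a longest one. Let $v_t$ be its length and $p_t^{(3)}$ its least-used probe. Otherwise set $v_t=0$ and $p_t^{(3)}=p_t^{(1)}$.
> 4. Draw $i_t$ uniformly from $\{1,2,3\}$ and post $p_t=p_t^{(i_t)}$. Call the round *greedy* if $i_t\le2$.

A dyadic interval $I\subset[0,1]$ of length $\rho\le\kappa$ is **due** at time $t$ if
$$M_{(p_1,\dots,p_{t-1})}(J)\ge\rho^{2-2m}$$
for some dyadic $J\subset I^+$ of length $\rho$. Its **probes** are the prices $\inf I+k\rho/m$ for $k=1,\dots,m$. It is **bought** once each probe has been posted on its behalf $\lceil C_3\iota^2\rho^{-2m}\rceil$ times. This is the ski-rental rule [12], run at every location and scale.

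### 4.2 Estimating the Demand Curve from Censored Sales

For any interval $J$, let $S_t(J)$ be the set of Stage 2 rounds $s<t$ with $p_s\in J$.

Each Stage 2 round $s$ receives a pilot value $y_s$, computed before $D_s$ is seen. Let $J$ be the shortest dyadic interval containing $p_s$ with $|S_s(J)|\ge|J|^{-2}$. Solve
$$\sum_{k\in S_s(J)}\big((y-D_k)^+-G_0\big)=0,$$
and set $y_s=\min\{y,\gamma_s\}$ and $\ell_s=|J|$. If no such $J$ exists, set $y_s=\gamma_s$ and $\ell_s=1$. Define the affine score
$$\zeta_s(y)=\mathbf 1\{D_s<y_s\}\,(y-D_s)-G_0.$$

The estimate is any Bernstein polynomial $\hat f_t(p)=\sum_{k=0}^Tb_k\binom Tkp^k(1-p)^{T-k}$ meeting two conditions. The $j$-th differences of $(b_k)$ are at most $AT^{-j}$ in absolute value for $0\le j\le m$, and
$$\Big|\sum_{s\in S_t(J)}\zeta_s(\hat f_t(p_s))\Big|\le C_2\,\iota\sqrt{|S_t(J)|}\quad\text{for every interval }J.\tag{3}$$
The first condition gives $\|\hat f_t\|_{C^m}\le A$. The second is a multiresolution constraint in the style of [8]. Together they form a linear program of polynomial size. If it is infeasible, put $\hat f_t=0$.

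### 4.3 Estimating the Revenue Derivative

Put $u_s=\gamma_s-\hat f_s(p_s)$ and $Z_s=D_s-\hat f_s(p_s)$. Let $\psi_a(z)=\mathbf 1\{z<a\}$ when estimating $H=F$, and $\psi_a(z)=(a-z)^+$ when estimating $H=G$.

Bisect $[-2A,2A)$ recursively to depth $\lceil\log_2T\rceil$. For a non-root cell $Q$, let $a$ and $a'$ be the left endpoints of $Q$ and of its parent. Let $\hat\theta_Q$ be the average of $\psi_a(Z_s)-\psi_{a'}(Z_s)$ over earlier greedy rounds with $u_s\in Q$, clipped to $[0,L|Q|]$. An empty average is zero. Set $\hat H_t(u)=\sum_{Q\ni u}\hat\theta_Q$. Finally, define $\hat r_t'$ by substituting $\hat f_t,\hat F_t,\hat G_t$ into the second formula of (1).

**Technical highlights.** The error of $\hat f_t$ is locally comparable, within a constant *factor*, to a sum of absolute values of polynomials (Lemma 7). This removes the additive bias of local polynomial approximation and permits arbitrary price designs. A stability inequality for $\Psi$ (Lemma 6) then controls the feedback between errors and experiments.

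## 5 Regret Analysis

### 5.1 Upper Bound

**Theorem 1 (Regret).** Under Assumptions 1–3, for any adaptively chosen inventories, Algorithm 1 satisfies with probability at least $1-\delta$
$$\mathrm{Regret}\ \lesssim\ \iota^{10}\,\Psi(p_1^*,\dots,p_T^*)\ \lesssim\ \iota^{10}\,T^{\frac{2m-1}{4m-3}}.$$
The constants depend only on $m,B,L,\mu,d_{\min}$.

*Proof.* We reduce regret to squared price errors, bound these by the index of the posted prices $\mathbf p=(p_1,\dots,p_T)$, and compare that index with $\Psi(p^*)$. The lemmas are proved in the Appendix. Their probabilistic claims hold together with probability at least $1-\delta/2$.

**Lemma 1 (Revenue function).**

(a) $r_t'$ is nonincreasing and $O(1)$-Lipschitz. Moreover $r_t'(p_t^*)=0$ and $p_t^*F(\gamma_t-f(p_t^*))\ge q$.

(b) On $[0,1]$, $|r_t'(p)|\asymp|p-p_t^*|$ and $r_t(p_t^*)-r_t(p)\asymp(p-p_t^*)^2$.

(c) After normalization, $\|f\|_{C^m}\le A$, $|N_t|\le A$ and $F(0)\ge G_0/A$. Also $0<f(p)\le\gamma_t$ whenever $|p-p_t^*|\le4\kappa$.

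(d) Stage 1 takes $O(\iota)$ rounds. In Stage 2, $|\bar p-p_t^*|\le\kappa$, and all three candidate prices lie in $(0,1]$ within $4\kappa$ of $p_t^*$.

Let $n_z(J)$ count the terms of $z$ in $J$. Call a dyadic $I$ *light* if $n_z(3I)\le|I|^{-2m}$, and *heavy* otherwise.

**Lemma 2 (Properties of the index).** Let $z\in[0,B]^T$, and let $I$ be dyadic of length $\rho$.

(a) Each round contributes $O(\rho^{2m-2})$ to the quotient (2), so $M_z(I)\lesssim n_z(I)\rho^{2m-2}$. If $I$ is light, then $\Lambda_z(I)\gtrsim n_z(I)\rho^{2m-2}$.

(b) There are $O(\rho^2\Psi(z))$ heavy intervals of length $\rho$.

(c) $T^{1/m}\lesssim\Psi(z)\lesssim T^{(2m-1)/(4m-3)}$.

(d) Suppose $0<h\le\rho$ and $M_z(J)\le h^{-2}$ for all dyadic $J\subset I^+$ of length $\rho$. Then for all $n$, all $P\in\mathcal P$ and $0\le i<m$,
$$\sum_{t\le n,\ z_t\in I}h^{2i}P^{(i)}(z_t)^2\ \lesssim\ \rho^{-2m}\|P\|_I^2+\sum_{t\le n,\ z_t\in I^+}P(z_t)^2.$$

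Write $g_t=\hat f_t-f$. This error cannot be large throughout a well-sampled interval.

**Lemma 3 (Fit).** If $|g_t|\ge\epsilon>0$ throughout an interval $J$, possibly a single point, then $|S_t(J)|\lesssim\iota^2/\epsilon^2$. The constant does not depend on $C_3$.

The next lemma turns this control of values into control of slopes.

**Lemma 4 (Errors at greedy prices).**
$$\sum_{t\text{ greedy}}g_t(p_t)^2\lesssim\iota^4T^{1/(2m)},\qquad\sum_{t\text{ greedy}}g_t'(p_t)^2\lesssim\iota^5\Psi(\mathbf p)+\sum_tv_t^2.$$

**Lemma 5 (Noise estimates).** For $H\in\{F,G\}$,
$$\sum_{t\text{ greedy}}(\hat H_t(u_t)-H(u_t))^2\lesssim\iota^6T^{1/(2m)}.$$

**Lemma 6 (Stability).** Let $\pi$ be a bijection of $\mathbb R$ such that $\pi$ and $\pi^{-1}$ are $\lambda$-Lipschitz. For any $z,\mathbf p\in[0,B]^T$, put $E=\sum_t(p_t-\pi(z_t))^2$. Then, with a constant depending on $\lambda$,
$$\Psi(\mathbf p)\lesssim\Psi(z)+\sqrt{\Psi(z)\,E}.$$

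We now combine the lemmas. Let $\varepsilon_t=|\hat r_t'-r_t'|$, which is uniformly bounded. By Lemma 1(d), $p_t^*$ lies between the smallest and largest listed prices. The labeling rule therefore gives
$$r_t'(p_t^{(1)})\ge-\varepsilon_t(p_t^{(1)}),\qquad r_t'(p_t^{(2)})\le\varepsilon_t(p_t^{(2)}).$$
These two derivatives differ by $O(1/T)$. By Lemma 1(b), in Stage 2,
$$(p_t-p_t^*)^2\lesssim\varepsilon_t(p_t^{(1)})^2+\varepsilon_t(p_t^{(2)})^2+v_t^2+T^{-2}.\tag{4}$$

For bounded nonnegative adapted variables $X_t$, Freedman's inequality [10] gives $\sum_t\mathbb E[X_t\mid\text{past}]\le2\sum_tX_t+O(\iota)$ with probability $1-\delta/4$. Apply it twice to the draws $i_t$:
$$\sum_t\sum_{i=1,2}\varepsilon_t(p_t^{(i)})^2\lesssim\iota+\sum_{t\text{ greedy}}\varepsilon_t(p_t)^2,\qquad\sum_tv_t^2\lesssim\iota+\sum_{t:\,i_t=3}v_t^2.\tag{5}$$

A due interval $I$ of length $\rho$ adds $O(\iota^2\rho^{2-2m})$ to the last sum. It also has a neighbor $J\subset I^+$ with $\Lambda_{\mathbf p}(J)=\rho^{2-2m}$. By Lemma 2(a), this forces $\rho\gtrsim T^{-1/4}$, so there are $O(\iota)$ relevant scales. Hence $\sum_tv_t^2\lesssim\iota^3\Psi(\mathbf p)$.

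By (1),
$$\varepsilon_t(p_t)\lesssim|g_t'(p_t)|+|g_t(p_t)|+|\hat F_t-F|(u_t)+|\hat G_t-G|(u_t).$$
Let $E=\sum_t(p_t-p_t^*)^2$. Then (4), (5) and Lemmas 4 and 5 give
$$E\lesssim\iota^5\Psi(\mathbf p)+\iota^6T^{1/(2m)}.$$
Lemma 6 with $\pi$ the identity, together with Lemma 2(c), turns this into
$$E\lesssim\iota^6\Psi(p^*)+\iota^5\sqrt{\Psi(p^*)E}.$$
Thus $E\lesssim\iota^{10}\Psi(p^*)$. Lemmas 1(b) and 2(c) finish the proof. ∎

### 5.2 Lower Bound and Minimax Rates

The *$\epsilon$-neighborhood* of a market $(f,F)$ consists of all $(\tilde f,F)$ with $\|\tilde f-f\|_{C^m}\le\epsilon$. Call the market *interior* if some neighborhood satisfies Assumptions 1–3 and the noise has finite Fisher information. The latter means that it has a density $\varphi$ such that $\sqrt\varphi$ is absolutely continuous on $\mathbb R$ with square-integrable derivative.

**Theorem 2 (Lower bound for every sequence).** Fix an interior market and a sufficiently small $\epsilon>0$. There are $c>0$ and $T_0$ such that, for all $T\ge T_0$, all $\gamma\in\Gamma^T$ and every policy, some market in the $\epsilon$-neighborhood has
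$$\mathbb E[\mathrm{Regret}]\ge c\,\Psi(p_1^*,\dots,p_T^*).$$
Here $p^*$ is the optimal path of the central market. The policy may know $F$ and $\gamma$ and may observe $d_t$.

Call a market *$\lambda$-responsive* if, for all inventories $a,b\in\Gamma$,
$$\lambda^{-1}|a-b|\le|p^*(a)-p^*(b)|\le\lambda|a-b|.$$
Appendix A.8 exhibits a linear interior market with a whole neighborhood of responsive markets.

**Theorem 3 (Minimax regret).** Let $\Gamma$ have positive length. Let $\mathcal M$ be a family of $\lambda$-responsive markets that satisfy Assumptions 1–3, and suppose it contains a neighborhood of an interior market. Put $\mathcal R(\gamma)=\inf_{\text{policy}}\sup_{\mathcal M}\mathbb E[\mathrm{Regret}]$. For all large $T$:

1. Every $\gamma\in\Gamma^T$ satisfies $\Psi(\gamma)\lesssim\mathcal R(\gamma)\lesssim\Psi(\gamma)\log^{10}T$.
2. Let the $\gamma_t$ be i.i.d. uniform on the midpoints of $K$ equal parts of $\Gamma$, where $K=\infty$ means uniform on $\Gamma$. With probability at least $1-1/T$,
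$$\Psi(\gamma)\asymp\begin{cases}\sqrt{KT},&1\le K\le T^{1/(4m-3)},\\ TK^{2-2m},&T^{1/(4m-3)}\le K\le T^{1/(2m+1)},\\ T^{3/(2m+1)},&K\ge T^{1/(2m+1)}.\end{cases}$$
3. $\sup_\gamma\mathcal R(\gamma)=\tilde\Theta(T^{(2m-1)/(4m-3)})$ and $\inf_\gamma\mathcal R(\gamma)=\tilde\Theta(T^{1/m})$.

**Remark.** Without censoring the optimal path is constant and has index $\asymp\sqrt T$. Part 3 therefore separates the censored and uncensored problems polynomially for every $m$. Theorem 1 needs no responsiveness, so the worst-case rate is also minimax over all markets satisfying Assumptions 1–3 with these constants. For $m\ge3$, part 2 shows that regret first rises and then falls as the number of inventory levels grows.

## 6 Discussions

**Multimodal revenue.** For general nonlinear demand, [18] conjectured a lower bound of $T^{(m+1)/(2m+1)}$ and pointed to spurious stationary points as the difficulty. At $m=2$, our results give this rate with no spurious stationary points. For $m\ge3$, the concave rate lies strictly between it and $\sqrt T$. We do not treat multimodal revenue.

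**Noise.** We keep the bounded, additive, Lipschitz noise of [18]. Price-dependent noise, which [19] allows, is not covered.

**Tuning.** The algorithm uses $m$ and the other model constants. We have not optimized the power of the logarithm.

## 7 Conclusions

For smooth demand with strongly concave revenue, the inventory sequence can move the optimal regret from $T^{1/m}$ to $T^{(2m-1)/(4m-3)}$. The cause is the movement of the optimal price, since hidden lost sales cost at most logarithmic factors. A local comparison between the cost of ignorance and the cost of experimenting gives both the rate and an algorithm that attains it.

# Appendix

## A Proof Details

We use two standard facts. First, equivalence of norms on $\mathcal P$ gives, for any interval $I$,
$$\sup_{I^+}|P^{(i)}|\lesssim|I|^{-i}\|P\|_I.\tag{6}$$

Second, a sum of $n$ bounded martingale differences is $O(\sqrt{n\iota})$ by the Azuma–Hoeffding inequality. If the conditional variances are at most $\sigma^2$, it is $O(\sigma\sqrt{n\iota}+\iota)$ by [10]. These bounds apply to predictably selected rounds, and they hold simultaneously for polynomially many sums. Due intervals have length $\gtrsim T^{-1/4}$, so Stage 2 prices lie in a deterministic set of size $O(T)$. Union bounds over all price intervals and sample sizes are therefore legitimate.

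### A.1 Proof of Lemma 1

By (1), $r_t'$ is $O(1)$-Lipschitz. With $u(p)=\gamma_t-f(p)$, almost everywhere
$$r_t''=F(u)\,(pf)''+pf'\,\tfrac{d}{dp}F(u(p))\le-\mu F(u),$$
because $F$ is nondecreasing and $u'=-f'$.

Expected sales are at least $d_{\min}$. Hence $r_t'(0)>0\ge r_t'(1)$, and $r_t'$ has a root $p_t^*$. At the root, (1) gives $p_t^*|f'(p_t^*)|F(u)\ge d_{\min}$. This proves (a).

Within $4\kappa$ of $p_t^*$ we have $F(u)\ge q-4\kappa LB=q/2$. By monotonicity, $|r_t'(p)|\ge\frac{\mu q}2\min\{|p-p_t^*|,4\kappa\}$ everywhere. This and integration give (b).

On the same neighborhood, the Lipschitz bound on $F$ gives $G(u)\ge F(u)^2/(2L)\ge G_0$. Before normalization $N_t\in[-B,2B]$, and the unique solution of $G(\xi)=G_0$ satisfies $-B\le\xi\le u\le2B$. Replacing $(f,N_t)$ by $(f+\xi,N_t-\xi)$ gives the two bounds by $A$, and gives $f(p)\le\gamma_t$ on that neighborhood. Also $G_0=G(0)\le AF(0)$. So the noise is negative with positive probability while demand is positive, which forces $f>0$. This proves (c).

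Revenue is $1$-Lipschitz in the inventory. For large $C_1$, each Stage 1 average is within $2\eta$ of the expected revenue at that price, for every inventory in the bin. Thus $r_t(p_t^*)-r_t(\bar p)\lesssim\eta$, and (b) gives $|\bar p-p_t^*|\le\kappa$ for small $\eta$. All candidates are within $3\kappa+1/T\le4\kappa$ of $p_t^*\ge q>4\kappa$. This proves (d). ∎

### A.2 Proof of Lemma 2

(a) The upper bound follows from (6). For light $I$, take $n=T$ and $P(p)=\rho^{m-1}(p-\inf I)$. The denominator of (2) is at most $5$. The numerator is $n_z(I)\rho^{2m-2}$, which is at most $\rho^{-2}\le\rho^{2-2m}$.

(b) If $I$ is heavy, one of the six dyadic intervals $J\subset3I$ of length $\rho/2$ has $n_z(J)\ge\rho^{-2m}/6\gtrsim|J|^{-2m}$. If $J$ is heavy, repeat from $J$. All sufficiently short intervals are light, so we end at a light $J\subset5I$ with $n_z(J)\gtrsim|J|^{-2m}$.

By (a), $\Lambda_z(J)\gtrsim|J|^{-2}$. There are thus $O(\rho'^2\Psi(z))$ such $J$ of each length $\rho'<\rho$. Each arises from at most five intervals $I$. Summing over $\rho'$ proves the claim.

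(c) At the largest scale $\rho\le T^{-1/(2m)}$ all intervals are light, so $\Psi(z)\gtrsim T\rho^{2m-2}\asymp T^{1/m}$. At any scale the sum is $O(\min\{\rho^{1-2m},T\rho^{2m-2}\})$. This minimum is largest when $\rho^{4m-3}=1/T$.

(d) Let $a_i$ be the sum of $h^{2i}P^{(i)}(z_t)^2$ over $t\le n$ with $z_t\in(2m+1-2i)I$. Apply (2) to $P^{(i)}$ on each dyadic $J\subset(2m-1-2i)I$ of length $\rho$. By (6) and $h\le\rho$,
$$a_{i+1}\le3a_i+C\rho^{-2m}\|P\|_I^2.$$
Iterating from $a_0$ proves the claim. ∎

### A.3 Proof of Lemma 3

*Pilot values.* For a Stage 2 round $k$, let $\Phi_k(y)=\mathbb E[(y-D_k)^+\mid\text{past},\gamma_k,p_k]-G_0$. This function is convex and equals $-G_0$ at zero. By Lemma 1(c,d), it vanishes at $f(p_k)\in(0,B]$. For $y\ge0$ it therefore has the sign of $y-f(p_k)$ and magnitude at least $(G_0/B)|y-f(p_k)|$.

Apply concentration on a $1/T$-grid of $y\in[0,B+1]$, and extend to all such $y$ by Lipschitz continuity. If the pilot of round $s$ uses $n\ge\ell_s^{-2}$ samples, then the average of the $\Phi_k$ at the empirical root is $O(\sqrt{\iota/n})$. The values $f(p_k)$ involved are within $A\ell_s$ of $f(p_s)$. Clipping at $\gamma_s\ge f(p_s)$ cannot increase the error. So
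$$w_s:=|y_s-f(p_s)|\lesssim\sqrt\iota\,\ell_s.$$
This also holds in the default case $\ell_s=1$.

If $\ell_s=2\ell$, the dyadic interval of length $\ell$ containing $p_s$ held fewer than $\ell^{-2}$ earlier samples. This happens in $O(\ell^{-3})$ rounds. Any set of $n$ Stage 2 rounds therefore satisfies
$$\sum w_s^2\lesssim\iota\sum_{\ell\text{ dyadic}}\min\{n\ell^2,\ell^{-1}\}\lesssim\iota n^{1/3}.\tag{7}$$

*Feasibility.* Since $y_s\le\gamma_s$,
$$\zeta_s(f(p_s))=-N_s\mathbf 1\{N_s<y_s-f(p_s)\}-G_0.$$
Because $G(0)=G_0$, its conditional mean is at most $Lw_s^2$ in absolute value. With $n=|S_t(J)|$, concentration and (7) give
$$\Big|\sum_{s\in S_t(J)}\zeta_s(f(p_s))\Big|\lesssim\iota\sqrt n.$$
The coefficients $b_k=f(k/T)$ satisfy the difference constraints, and their Bernstein polynomial is within $A/(8T)$ of $f$. So the program is feasible for large $C_2$. Subtracting the last display from (3),
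$$\Big|\sum_{s\in S_t(J)}\mathbf 1\{D_s<y_s\}\,g_t(p_s)\Big|\lesssim\iota\sqrt n.\tag{8}$$

*Conclusion.* The indicator in (8) has conditional mean at least $F(0)-Lw_s$. By (7), Cauchy–Schwarz and concentration, the indicators sum to at least $nF(0)-O(\sqrt\iota\,n^{2/3})$. This is $\gtrsim n$ unless $n\lesssim\iota^{3/2}$, in which case the lemma holds because $\epsilon\le2A$. Otherwise, since $g_t$ has constant sign on $J$, (8) gives $\epsilon n\lesssim\iota\sqrt n$. ∎

### A.4 Proof of Lemma 4

Extend $g_t$ to $[-1,2]$ by its degree-$m$ Taylor polynomials at $0$ and $1$. Its $C^m$ norm is then at most $A'=6A$. The choice of scale in the next lemma is a device of Fefferman–Phong type [9].

**Lemma 7 (Local structure).** Let $\|g\|_{C^m}\le A'$ on $[-1,2]$, and let $x\in(0,1]$ with $(g(x),g'(x))\ne(0,0)$. There are a dyadic $I\ni x$ of length $\rho\le\kappa$, an integer $j<m$ and polynomials $P_0,\dots,P_j\in\mathcal P$ such that, for all $0<h\le\rho$:

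(a) On $I^+$, $\sum_k|P_k|\le|g|\le3\sum_k|P_k|$. Also $|g|\lesssim\rho^m$ and $|g'|\lesssim\rho^{m-1}$ there.

(b) Any $m$ points of $I^+$ at mutual distances at least $h$ include one where $|g|\gtrsim h^m$.

(c) $h|g'(x)|\lesssim\sup_{|p-x|\le h}|g(p)|$.

*Proof.* Let
$$R=\max_{0\le i<m}\big(|g^{(i)}(x)|/A'\big)^{1/(m-i)}\in(0,1],$$
with the maximum attained at $i=j$. Taylor's theorem gives $|g^{(i)}(p)|\le eA'R^{m-i}$ for $|p-x|\le R$ and $i\le m$. Hence $|g^{(j)}|$ lies between $\frac12A'R^{m-j}$ and $\frac32A'R^{m-j}$ on $|p-x|\le R/6$. Let $\rho$ be the largest dyadic length at most $\kappa R/(6m+6)$. Then $I^+$ lies in that range and $\rho\asymp R$.

Put $\phi_0=g$. For $k<j$, let $\xi_{k+1}$ minimize $|\phi_k|$ on the closure of $I^+$, and set
$$\phi_{k+1}(p)=\frac{\phi_k(p)-\phi_k(\xi_{k+1})}{p-\xi_{k+1}},$$
extended continuously. Either the minimum is zero, or $\phi_k$ has constant sign. In both cases
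$$|\phi_k(p)|=|\phi_k(\xi_{k+1})|+|p-\xi_{k+1}|\,|\phi_{k+1}(p)|.$$
The function $\phi_j$ is a $j$-th divided difference of $g$. So $|\phi_j|\in[a,3a]$, where $a=A'R^{m-j}/(2\,j!)$. Unrolling the identity proves (a) with
$$P_k=\phi_k(\xi_{k+1})\prod_{i\le k}(p-\xi_i)\quad(k<j),\qquad P_j=a\prod_{i\le j}(p-\xi_i).$$

In (b), one of the $m$ points is at distance at least $h/2$ from all $j<m$ roots of $P_j$. There $|g|\ge a(h/2)^j\gtrsim h^m$.

For (c), apply (6) to the degree-$(m-1)$ Taylor polynomial of $g$ at $x$. This gives $h|g'(x)|\lesssim\sup_{|p-x|\le h}|g|+h^m$. By (b) with spacing $h/m$, the supremum absorbs $h^m$. ∎

Apply Lemma 7 to $(g_t,p_t)$ in each greedy round where the value or the slope is nonzero. Call the resulting interval $I_t$. Rounds with $|I_t|\le T^{-1/(2m)}$ contribute $O(1)$ to the first sum of Lemma 4. They contribute $O(T^{1/m})\lesssim\Psi(\mathbf p)$ to the second.

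Fix a longer dyadic $I$, of length $\rho$, and consider the rounds with $I_t=I$. Define
$$V_t(P)=\rho^{-2m}\|P\|_I^2+\sum_{s\le t,\ p_s\in I^+}P(p_s)^2.$$
The polynomials of round $t$ satisfy
$$V_t(P_k)\lesssim\iota^3.\tag{9}$$
Indeed, $\{p\in I^+:|P_k(p)|\ge\epsilon\}$ is a union of $O(1)$ intervals on which $|g_t|\ge\epsilon$. By Lemma 3 it contains $O(\iota^2/\epsilon^2)$ earlier Stage 2 prices. Summing over dyadic levels $\epsilon\ge T^{-1/2}$ gives $O(\iota^3)$. The smaller values, Stage 1, round $t$ itself and the first term of $V_t$ add $O(\iota)$.

For fixed $h\le\rho$ and $0\le i<m$, define
$$U_{t,i}(P)=\rho^{-2m}\|P\|_I^2+\sum_{s\le t,\ p_s\in I}h^{2i}P^{(i)}(p_s)^2,\qquad\beta_{t,i}=\max_{P\neq0}\frac{h^{2i}P^{(i)}(p_t)^2}{U_{t,i}(P)}.$$
We use the elliptical potential argument [1]. When $p_t\in I$, the rank-one update formula gives
$$\beta_{t,i}=1-\frac{\det U_{t-1,i}}{\det U_{t,i}}\le\log\frac{\det U_{t,i}}{\det U_{t-1,i}}.$$
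By (6), $U_{T,i}\lesssim T\,U_{0,i}$. Therefore
$$\sum_{t:\,p_t\in I}\beta_{t,i}\lesssim\iota.\tag{10}$$

*Values.* Since $U_{t,0}\le V_t$, Lemma 7(a) and (9) give $g_t(p_t)^2\lesssim\iota^3\beta_{t,0}$. Each of the $O(T^{1/(2m)})$ intervals thus contributes $O(\iota^4)$. This proves the first bound.

*Slopes.* The interval $I_t$ cannot be bought at time $t$. Otherwise Lemma 7(b) would give a probe with $|g_t|\gtrsim\rho^m$ that has been posted at least $C_3\iota^2\rho^{-2m}$ times. This contradicts Lemma 3 for large $C_3$.

If $I_t$ is due, then $v_t\ge\rho$, so $g_t'(p_t)^2\lesssim\rho^{2m-2}\le v_t^2$. If $I$ is light for $\mathbf p$, all its rounds together contribute $O(n_{\mathbf p}(I)\rho^{2m-2})\lesssim\Lambda_{\mathbf p}(I)$.

It remains to treat heavy $I$ and the rounds with $I_t=I$ in which $I$ is not due. Let $n$ be the last of them. Put
$$h^{-2}=\rho^{-2}+\max_JM_{(p_1,\dots,p_n)}(J),$$
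where $J\subset I^+$ ranges over dyadic intervals of length $\rho$. Since $I$ is not due at time $n$, Lemma 2(a) shows that each term of the maximum is $O(\rho^{2-2m})$. Each is also at most $M_{\mathbf p}(J)$, and hence is $O(\Lambda_{\mathbf p}(J))$.

Lemma 2(d) gives $U_{t,i}\lesssim V_t$ for $t\le n$. By Lemma 7(a,c), Taylor expansion of the $P_k$, and (9),
$$h^2g_t'(p_t)^2\lesssim\sum_{k,i}h^{2i}P_k^{(i)}(p_t)^2\lesssim\iota^3\sum_i\beta_{t,i}.$$
By (10), these rounds contribute at most a constant times
$$\iota^4\Big(\rho^{-2}+\sum_J\Lambda_{\mathbf p}(J)\Big).$$
By Lemma 2(b), the sum over heavy intervals of one scale is $O(\iota^4\Psi(\mathbf p))$. There are $O(\iota)$ scales. ∎

### A.5 Proof of Lemma 5

We have $Z_s=\min\{u_s,N_s-g_s(p_s)\}$. For $a\le u_s$, censoring does not affect $\psi_a(Z_s)$, so its conditional mean is $H(a+g_s(p_s))$. Both choices of $H$ are nondecreasing and $L$-Lipschitz.

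Let $\theta_Q=H(a)-H(a')\in[0,L|Q|]$. Each observation averaged in $\hat\theta_Q$ is bounded and nonnegative. Its conditional mean is at most $L|Q|$ and is within $2L|g_s(p_s)|$ of $\theta_Q$. In particular its conditional variance is $O(|Q|)$.

Let $\bar g_n$ be the average of $|g_s(p_s)|$ over the first $n$ visits to $Q$. After these visits, Freedman's inequality and the clipping give
$$(\hat\theta_Q-\theta_Q)^2\lesssim\frac{\iota|Q|}n+\min\Big\{|Q|,\frac\iota n\Big\}^2+\bar g_n^2\lesssim\frac{\iota|Q|}n+\bar g_n^2.$$
Before the first visit, the squared error is $O(|Q|)$. Hardy's inequality gives $\sum_n\bar g_n^2\le4\sum g_s(p_s)^2$, with the right side summed over visits to $Q$.

Summing over all visits to all cells of one depth gives $O\big(\iota^2+\sum_{s\text{ greedy}}g_s(p_s)^2\big)$. Since $H(-2A)=0$, telescoping gives $\sum_{Q\ni u}\theta_Q=H(u)+O(1/T)$. Applying Cauchy–Schwarz and summing over the $O(\iota)$ depths costs a factor $O(\iota^2)$. Lemma 4 completes the proof. ∎

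### A.6 Proof of Lemma 6

Fix a scale $\rho$, and let $\rho'$ be the largest dyadic length at most $\rho/(8m\lambda)$. Below, $I$ ranges over dyadic intervals of length $\rho$, and $J$ over those of length $\rho'$.

Put $x_t=\pi(z_t)$ and $e_t=|p_t-x_t|$, and let $J_t$ be the interval containing $z_t$. Let $E_I$ be the sum of $e_t^2$ over rounds with $p_t\in I$ or $x_t\in2I$. Then $\sum_IE_I\le3E$.

Call a round *light* if $J_t$ is light for $z$. Call any other round *far* if $e_t>\rho'$, and *near* if $e_t\le\rho'$. Split the numerator of $M_{\mathbf p}(I)$ accordingly. Since $\min\{\cdot,\rho^{2-2m}\}$ is subadditive, we may bound the three contributions to $\sum_I\Lambda_{\mathbf p}(I)$ separately.

*Light rounds.* Each contributes $O(\rho^{2m-2})$. By Lemma 2(a), their total is $O(\sum_J\Lambda_z(J))\lesssim\Psi(z)$.

*Far rounds.* Let $U$ be the union of the sets $\pi(J)$ with $J$ heavy, and put $w_I=\max\{\rho',\operatorname{dist}(I,U)\}$. A far round with $p_t\in I$ has $e_t\ge w_I$. So the number $k_I$ of such rounds is at most $E_I/w_I^2$. Their contribution is
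$$O\big(\min\{\rho^{2-2m},k_I\rho^{2m-2}\}\big)\lesssim\sqrt{k_I}\le\sqrt{E_I}/w_I.$$
Each $\pi(J)$ has length at most $\rho$, so $\sum_I\max\{\rho',\operatorname{dist}(I,\pi(J))\}^{-2}\lesssim\rho^{-2}$. Lemma 2(b) then gives $\sum_Iw_I^{-2}\lesssim\Psi(z)$. By Cauchy–Schwarz the total is $O(\sqrt{E\,\Psi(z)})$.

*Near rounds.* Suppose $I$ contains the price of a near round. Every such round has $\pi(J_t^+)\subset2I$. Put
$$\Theta_I=\rho'^{-2}+\max\{M_z(J):\pi(J)\subset2I\},\qquad h=\Theta_I^{-1/2}.$$
Take any $n$ and $P$ for which the denominator of $M_{\mathbf p}(I)$ equals one. By (6), $|P^{(i)}|\lesssim\rho^{m-i}$ on $3I$.

Let $x_t\in2I$. If $p_t\in3I$, then $|P(x_t)|\le|P(p_t)|+C\rho^{m-1}e_t$. Otherwise $e_t\ge\rho/2$, and $|P(x_t)|\lesssim\rho^{m-1}e_t$. Hence
$$\sum_{t\le n,\ x_t\in2I}P(x_t)^2\lesssim1+\rho^{2m-2}E_I.\tag{11}$$

Define $\tilde P\in\mathcal P$ by keeping the leading coefficient of $P$ and moving each complex root $a+\mathrm ib$ to $\pi^{-1}(a)+\mathrm ib$. Comparing factors gives $|\tilde P|\asymp|P\circ\pi|$ on $\mathbb R$. By (6),
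$$h|P'(x_t)|\lesssim\sup_{|p-x_t|\le h/\lambda}|P(p)|\lesssim\sup_{|y-z_t|\le h}|\tilde P(y)|\le\sum_ih^i|\tilde P^{(i)}(z_t)|.$$

The near rounds with $p_t\in I$ involve $O(1)$ intervals $J_t$, and $\|\tilde P\|_{J_t}\lesssim\rho'^m$ on each. Apply Lemma 2(d) to $\tilde P$ on these intervals, and then use (11). Over the near rounds $t\le n$ with $p_t\in I$, we obtain
$$\sum P'(x_t)^2\lesssim\Theta_I(1+\rho^{2m-2}E_I).$$
Replacing $x_t$ by $p_t$ costs a constant factor and an additive $O(\rho^{2m-4}E_I)$. This term is absorbed because $\Theta_I\ge\rho^{-2}$.

Let $\bar\Theta_I=\min\{\Theta_I,\rho^{2-2m}\}$. The near contribution of $I$ is at most a constant times
$$\min\{\rho^{2-2m},\ \Theta_I+\Theta_I\rho^{2m-2}E_I\}\le\bar\Theta_I+\sqrt{\bar\Theta_IE_I}.$$
This inequality is immediate if $\Theta_I\ge\rho^{2-2m}$. Otherwise it follows from $\min\{a,b\}\le\sqrt{ab}$.

Each $I$ under consideration has a heavy $J$ with $\pi(J)\subset2I$, and any $\pi(J)$ lies in at most two sets $2I$. So Lemma 2(b) gives $\sum_I\bar\Theta_I\lesssim\Psi(z)$. Cauchy–Schwarz finishes the proof. ∎

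### A.7 Proof of Theorem 2

*The perturbations.* Write $x_t=p_t^*$ for the central market. Choose a scale $\rho$ attaining at least half of $\Psi(x)$, and keep the best of the three families consisting of every third interval. This gives a family $\mathcal I$ with disjoint sets $3I$ and $\sum_{\mathcal I}\Lambda_x(I)\ge\Psi(x)/6$. Discard intervals containing no $x_t$.

For each $I\in\mathcal I$, take $n_I$ and $P_I$ attaining (2) with denominator one. Let $g_I=P_I\chi_I$. Here $\chi_I$ is a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to one on $I$ and supported in $2I$. Then
$$\|g_I^{(i)}\|_\infty\lesssim\rho^{m-i}\quad(i\le m),\qquad\sum_{t\le n_I}g_I(x_t)^2\le1.$$

For $\omega\in\{0,1\}^{\mathcal I}$, put $g=\sum_I\omega_Ig_I$ and $f_\omega=f+\alpha g$, where $\alpha>0$ is a small constant. All these markets lie in the $\epsilon$-neighborhood. Let $x_t^\omega$ be their optimal prices.

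By (1), the revenue derivative of market $\omega$ at $x_t$ is
$$\alpha\,x_tF(\gamma_t-f(x_t))\,g'(x_t)+O(\alpha|g(x_t)|).$$
Lemma 1(a,b) gives, for small $\alpha$,
$$\alpha\big(c|g'(x_t)|-C|g(x_t)|\big)\le|x_t^\omega-x_t|\le C\alpha\big(|g'(x_t)|+|g(x_t)|\big)\le\rho/4.\tag{12}$$

Define
$$Y_I^\omega=\sum_t\big(\mathbf 1\{p_t\in2I\}+\mathbf 1\{x_t\in I\}\big)(p_t-x_t^\omega)^2.$$
By Lemma 1(b), the regret in market $\omega$ is $\gtrsim\sum_IY_I^\omega$.

*Two neighboring markets.* Let $\omega$ and $\omega'$ differ only at $I$, with $\omega_I=0$. For $p\in2I$ and every $t$,
$$|p-x_t|\le2|p-x_t^\omega|.\tag{13}$$
Indeed, if $x_t\in3I$, then $x_t^\omega=x_t$ by (12). Otherwise $|p-x_t|\ge\rho/2\ge2|x_t^\omega-x_t|$.

Let $\mathcal T=\{t\le n_I:x_t\in I\}$ and $s_I=\sum_{\mathcal T}P_I(x_t)^2$. By (12),
$$\Delta:=\sum_{\mathcal T}(x_t^{\omega'}-x_t)^2\ge\alpha^2\big(cM_x(I)-Cs_I\big).$$
Let $\mathcal E$ be the event that
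$$\sum_{t\le n_I,\ p_t\in2I}(p_t-x_t^\omega)^2\le\Lambda_x(I)\quad\text{and}\quad\sum_{\mathcal T}(p_t-x_t)^2\le\Delta/4.$$
Outside $\mathcal E$, we have $Y_I^\omega\ge\min\{\Lambda_x(I),\Delta/4\}$. On $\mathcal E$, the triangle inequality gives $Y_I^{\omega'}\ge\Delta/4$. Also on $\mathcal E$, (13) gives
$$\sum_{t\le n_I}g_I(p_t)^2\le2+C\rho^{2m-2}\Lambda_x(I)\le C'.$$

*Change of measure.* Stop the observations after round $n_I$, or as soon as a chosen price takes $\sum_tg_I(p_t)^2$ above $C'$, without revealing the demand at that price. The stopped history determines $\mathcal E$.

Finite Fisher information gives $\int\sqrt{\varphi(u)\varphi(u-s)}\,du\ge1-Cs^2$. Consider a history after which an amount $b$ of the budget $C'$ remains. Its continuations under $\omega$ and $\omega'$ have Hellinger affinity at least $1-C\alpha^2b$. This follows by backward induction, since the policy is the same in both markets and $(1-y)(1-y')\ge1-y-y'$ for $y,y'\ge0$.

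The two stopped laws are thus within $O(\alpha)\le\frac12$ in total variation. Consequently
$$\mathbb E_\omega Y_I^\omega+\mathbb E_{\omega'}Y_I^{\omega'}\ge\tfrac12\min\{\Lambda_x(I),\Delta/4\}\ge c\alpha^2\Lambda_x(I)-Cs_I.$$

*Summation.* Average over $\omega$ and sum over $I$. We have $s_I\lesssim\min\{1,\rho^{2m}n_x(I)\}$, so
$$\sum_Is_I\lesssim\min\{\rho^{-1},T\rho^{2m}\}\le T^{1/(2m+1)}.$$
For large $T$ this is negligible against $\Psi(x)\gtrsim T^{1/m}$. Some $\omega$ therefore has expected regret $\gtrsim\Psi(x)$. ∎

### A.8 Proof of Theorem 3

*Such families exist.* Take $f(p)=3-2p$, $\Gamma=[1.2,1.3]$, and the noise density $\varphi(u)=20\cos^2(10\pi u)$ on $|u|\le1/20$. This market is interior for $B=4$, $L=20$, $\mu=1$ and $d_{\min}=1/2$.

Let $u=\gamma-f(p)$. On the region $0\le u\le1/40$ we have $p\in[0.85,0.92]$ and $\varphi(u)\in[10,20]$. Since $F(0)=1/2$ and $F(1/40)>0.9$, formula (1) gives $r'>0.2$ at $u=0$ and $r'<-0.2$ at $u=1/40$. So the optimum lies inside this region, where
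$$\partial_\gamma r'=1-F-2p\varphi\in[-37,-16],\qquad\partial_pr'=-4F-4p\varphi\in[-78,-36].$$
These bounds change only slightly under $C^2$-small perturbations of $f$. By the implicit function theorem, a whole neighborhood is $10$-responsive.

*Part 1.* For each market in $\mathcal M$, extend $p^*(\cdot)$ linearly to a bi-Lipschitz bijection of $\mathbb R$. Lemma 6 with $E=0$, applied in both directions, gives $\Psi(p^*)\asymp\Psi(\gamma)$. Now use Theorem 2, and Theorem 1 with $\delta=1/T$.

*Part 2, upper bounds.* By Lemma 6 we may rescale $\Gamma$ to $[0,1]$. Scales $\rho<1/T$ contribute $O(1)$. At scales $\rho<2m/K$, at most $K$ intervals are occupied, so the sum is at most a constant times
$$\min\{K\rho^{2-2m},T\rho^{2m-2}\}\lesssim\min\{\sqrt{KT},\ TK^{2-2m}\}.$$

At scales $\rho\ge2m/K$, each dyadic $I\subset[0,1]$ satisfies $\mathbb E[P(\gamma_t)^2\mid\gamma_t\in I]\gtrsim\|P\|_I^2$. For $K=\infty$ this is immediate. For finite $K$, group at least half of the levels in $I$ into $m$-term progressions of step $\gtrsim\rho$, and use Lagrange interpolation on each.

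Apply Hoeffding's inequality to the entries of the Gram matrix in an orthonormal basis for $\|\cdot\|_I$. With probability at least $1-1/(2T)$, for every such $I$ of length at least $1/T$ and every $k\ge C\log T$, the first $k$ samples in $I$ satisfy $\sum P(\gamma_t)^2\gtrsim k\|P\|_I^2$ for all $P$. By (6),
$$M_\gamma(I)\lesssim\rho^{-2}+\rho^{2m-2}\log T.$$
The sum at this scale is therefore at most a constant times
$$\min\{\rho^{-3}+\log T,\ T\rho^{2m-2}\}\le\min\{K^3,T^{3/(2m+1)}\}+\log T.$$
If $K\le T^{1/(2m+1)}$, then $K^3\le\min\{\sqrt{KT},TK^{2-2m}\}$. Otherwise $TK^{2-2m}\le T^{3/(2m+1)}$. This proves all three upper bounds.

*Part 2, lower bounds.* Suppose $K\le T^{1/(2m+1)}$. By a Chernoff bound, every level occurs at least $T/(2K)$ times with probability at least $1-1/(2T)$. Take the largest dyadic
$$\rho\le\min\{1/(4K),\ (K/T)^{1/(4m-4)}\}.$$
If $I$ contains a level $a$, then $3I$ contains no other level. The polynomial $P(p)=p-a$ gives $\Lambda_\gamma(I)\gtrsim(T/K)\rho^{2m-2}$. Summing over the levels gives $\Psi(\gamma)\gtrsim\min\{\sqrt{KT},TK^{2-2m}\}$.

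For larger $K$, take the largest dyadic $\rho\le\frac12T^{-1/(2m+1)}$. With the same probability, every $3I$ holds at most $8T^{2m/(2m+1)}\le\rho^{-2m}$ samples. All intervals are then light, and Lemma 2(a) gives $\Psi(\gamma)\gtrsim T\rho^{2m-2}\asymp T^{3/(2m+1)}$.

*Part 3.* By part 1 and Lemma 2(c), it suffices to attain both extremes of $\Psi$. The upper extreme is attained by part 2 with $K=\lfloor T^{1/(4m-3)}\rfloor$.

For the lower extreme, draw the inventories uniformly from one dyadic $I_0\subset\Gamma$ of length $\rho_0\asymp T^{-1/(2m)}$. Each scale $\rho\le\rho_0$ contributes $O(T\rho_0^{2m-2})=O(T^{1/m})$. At each larger scale only one interval $I$ is occupied. The Gram matrix bound on $I_0$ gives $M_\gamma(I)\lesssim\rho_0^{-2}+\log T\lesssim T^{1/m}$. ∎
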